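\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\KPS}{\mathsf{KPS}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\ld}{\mathord{.\;}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ax}[1]{\textnormal{(\textsc{#1})}}
\newcommand{\HM}{\mathfrak M}
\newcommand{\HN}{\mathfrak N}
\newcommand{\Int}{\mathcal A}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\out}{\mathit{out}}
\newcommand{\nxt}{\mathit{nxt}}
\newcommand{\supp}{\mathit{sup}}
\newcommand{\CA}{\text{-}\mathsf{CA}}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\Th}{\mathsf T}
\newcommand{\rst}{{\upharpoonright}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
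\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Derivability in Matching Logic with Pairs\\ and the Exact Strength of Initial/Final Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching logic specifies inductive and coinductive data types up to isomorphism, but its proof system is incomplete, so a property of all models of a specification need not be derivable. We determine which properties are. For every finite theory $\Gamma$ with definedness and a total injective pairing, a pattern is derivable from $\Gamma$ if and only if its validity in all models of $\Gamma$ is provable in one fixed set theory, $\KPS$. This is Kripke--Platek set theory with urelements, infinity, foundation for sets, and $\Sigma_1$-separation. The axioms of $\Gamma$ may contain free set variables, and neither countability nor choice is assumed.

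For polynomial functors, we derive the recursion and corecursion principles. We also compute the strength of every specification built from finite sorts by products, dependent sums, initial algebras, and final coalgebras, with families given by finitely many cases. If $n$ is least such that all its sorts have cardinality at most $\beth_n$, then it derives exactly the arithmetical theorems of $\KPS$ with $n$ iterated power sets of $\omega$. In particular, the theory of bit streams derives the consistency of full second-order arithmetic.

The characterization extends M\"ollerfeld's theorem on $\mu$-arithmetic to arbitrary structures with pairing. As a further application, ZFC with nested fixpoints proves the same statements about sets as G\"odel--Bernays set theory with choice for sets and $\Pi^1_1$-comprehension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching logic (ML)~\cite{CR19,CLR21} describes a data type by finitely many axioms and proves its properties in one fixed proof system. Lucanu~\cite{Luc26} carried this out for polynomial functors, presented as containers $F\,X=\sum_{a:A}X^{B[a]}$. His theories $\Gamma^\mu_F$ and $\Gamma^\nu_F$ determine the initial algebra and the final coalgebra in every model, relative to the shapes $A$ and the positions $B[a]$. They rely on two existence axioms, \ax{Tab} and \ax{Realisation}, which contain free set variables.

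That work separates two kinds of guarantee:
\begin{itemize}
\item \emph{semantic} results, which concern all models of a theory and are proved in set theory;
\item \emph{derivable} results, which are proved from the theory in the ML proof system.
\end{itemize}
The two cannot coincide, since with fixpoints validity is not recursively enumerable, even over the empty theory~\cite{CR26}. In~\cite{Luc26}, the induction, coinduction, and bisimulation principles are derived, recursion and corecursion are left for future work, and it is pointed out that the other semantic results may have no derivation. Which semantic results are derivable? And how much does one assume by adding a data type with these axioms?

We answer both questions by means of a set theory $\KPS$, which has $\Sigma_1$-separation but neither power sets nor choice. We prove the following.
\begin{itemize}
\item For every finite theory $\Gamma$ with definedness and a total injective pairing, and every pattern $\varphi$,
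\[
\Gamma\vdash\varphi\qquad\text{iff}\qquad \KPS\text{ proves that }\Gamma\vDash\varphi
\]
(Theorem~\ref{thm:main}). So a semantic proof that stays within $\KPS$ guarantees a derivation, and every derivable pattern has such a proof. The equivalence fails if $\KPS$ is extended by the power set of $\omega$, by $\Sigma_2$-separation, or by countable choice (Proposition~\ref{prop:sharp}).
\item For every container $F$, recursion with an arbitrary functional step pattern is derivable from $\Gamma^\mu_F$, and corecursion is derivable from $\Gamma^\nu_F$ (Propositions~\ref{prop:rec} and~\ref{prop:corec}).
\item The strength of a standard specification of~\cite{Luc26}, without parameter sorts, depends only on its \emph{level}, the least $n$ such that all its sorts have cardinality at most $\beth_n$. It derives exactly the arithmetical theorems of $\KPS$ with $n$ iterated power sets of $\omega$ (Theorem~\ref{thm:strength}). One such specification derives the consistency of another iff its level is larger (Corollary~\ref{cor:hierarchy}).
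\item Over a theory with pairing in which well-foundedness is a first-order property, nested fixpoints have exactly the first-order consequences of $\Pi^1_1$-comprehension (Theorem~\ref{thm:higher}). This applies to ZFC and to second-order arithmetic with dependent choice.
\end{itemize}

The closest earlier result is due to M\"ollerfeld~\cite{Mol02}, who built on work of Lubarsky~\cite{Lub93}: Peano arithmetic with nested fixpoints has the same arithmetical theorems as $\Pi^1_2\CA_0$. It is the counterpart of our level $0$, whose strength we therefore do not claim as a discovery. It concerns the natural numbers and has an intricate proof, which later work uses as a black box~\cite{CD23}. A theory such as $\Gamma^\nu_F$ may have only uncountable models and provides no well-ordering of them. We give an argument that uses nothing about the carrier except pairing.

The argument has two steps. The first shows that the Knaster--Tarski rule already yields non-monotone inductive definitions. Kreutzer~\cite{Kre04} proved that least fixpoints \emph{express} inflationary ones, using stage comparison relations in the sense of Moschovakis~\cite{Mos74}. We need to \emph{derive} their properties, without presupposing a sequence of stages, and we do so with an alternating fixpoint in the style of Van Gelder~\cite{VG93}. The second step turns non-monotone induction into $\Sigma_1$-separation. It adapts Avigad's Herbrand-saturated models and update procedures~\cite{Avi02a,Avi02b}. In arithmetic, non-monotone induction has been related to $\Pi^1_2\CA_0$ through chains of $\beta_2$-models~\cite{PY22}.

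Sections~\ref{sec:kps} and~\ref{sec:ml} present $\KPS$ and ML. Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:data} applies it to initial algebras and final coalgebras. Sections~\ref{sec:streams} and~\ref{sec:higher} are case studies. The appendices contain two model constructions.

\section{The Set Theory $\KPS$}
\label{sec:kps}

The language has membership and a predicate for urelements, which have no members. A formula is $\Delta_0$ if all its quantifiers are bounded. It is $\Sigma_1$ (resp.\ $\Pi_1$) if it has the form $\exists z\,\delta$ (resp.\ $\forall z\,\delta$) with $\delta$ in $\Delta_0$.

\begin{defn}
The axioms of $\KPS$ are:
\begin{itemize}
\item extensionality for sets, pair, and union;
\item every set is included in a transitive set;
\item foundation: every non-empty set has an $\in$-minimal element;
\item infinity: there is a non-empty set $w$ with $\forall x\in w\,\exists y\in w\ x\in y$;
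\item $\Delta_0$-collection and $\Sigma_1$-separation.
\end{itemize}
Urelements are allowed but not required. Let $\Omega_0=\omega$, and let $\Omega_{k+1}$ be the class of subsets of $\Omega_k$. The theory $\KPS_n$ adds to $\KPS$ the axiom ``$\Omega_n$ exists'', which says that $\Omega_0,\ldots,\Omega_n$ are sets.
\end{defn}

Taking complements gives $\Pi_1$-separation. Separation and foundation then give $\in$-induction for $\Sigma_1$ and $\Pi_1$ formulas. This is enough for the usual proofs of $\Sigma$-collection, $\Sigma$-replacement, and $\Sigma$-recursion~\cite[Chapter~I]{Bar75}. In particular, $\omega$, cartesian products, and sets of finite sequences exist. By separation and replacement, a $\Sigma_1$ class that has a $\Sigma_1$ injection into a set is itself a set. It is known that $\KPS$ has the same arithmetical theorems as $\Pi^1_2\CA_0$; see~\cite[Section~VII.3]{Sim09} and~\cite{Mol02}.

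\section{Matching Logic (ML)}
\label{sec:ml}

We use applicative ML, as in~\cite{CLR21,Luc26}. Patterns are given by
\[
\varphi::=x\mid X\mid\sigma\mid\varphi_1\,\varphi_2\mid\bot\mid\varphi_1\to\varphi_2\mid\exists x\ld\varphi\mid\mu X\ld\varphi ,
\]
where the body of $\mu X\ld\varphi$ is positive in $X$. A model is a non-empty set $M$, together with a subset of $M$ for each symbol $\sigma$ and a subset $a\cdot b$ for all $a,b\in M$. Under a valuation $\rho$, a pattern denotes a subset $|\varphi|_\rho$ of $M$. Element variables denote singletons, application is extended pointwise, the connectives are the Boolean operations, $\exists$ is union, and $\mu$ is the least fixpoint. A pattern \emph{holds} in $M$ if it denotes $M$ under every valuation, and $\Gamma\vDash\varphi$ means that $\varphi$ holds in every model in which the patterns of $\Gamma$ hold.

We write $\Gamma\vdash\varphi$ for derivability in the proof system of~\cite{CR19,CLR21}. Besides the rules for the fixpoint-free fragment, it has set variable substitution, the pre-fixpoint axiom, and the Knaster--Tarski rule:
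\[
\frac{\varphi}{\varphi[\psi/X]}\qquad\qquad
\varphi[\mu X\ld\varphi/X]\to\mu X\ld\varphi\qquad\qquad
\frac{\varphi[\psi/X]\to\psi}{(\mu X\ld\varphi)\to\psi}
\]

The axiom \ax{Definedness} is $\forall x\ld\mathsf{def}\,x$. It provides the two-valued patterns $\floor{\varphi}\equiv\neg(\mathsf{def}\,\neg\varphi)$, $\varphi\subseteq\psi\equiv\floor{\varphi\to\psi}$, $\varphi=\psi\equiv\floor{\varphi\leftrightarrow\psi}$, and $x\in\varphi\equiv x\subseteq\varphi$. We write $\pr{\varphi,\psi}$ for $\mathit{pair}\,\varphi\,\psi$.

\begin{defn}
A \emph{theory with pairs} is a set of patterns that contains \ax{Definedness} and
\[
\begin{aligned}
&\forall x,y\ld\exists z\ld\pr{x,y}=z &&\ax{Pair Total}\\
&\forall x,y,x',y'\ld\pr{x,y}=\pr{x',y'}\to x=x'\land y=y' &&\ax{Pair Inj}
\end{aligned}
\]
\end{defn}

The theories $\Gamma^\mu_F$ and $\Gamma^\nu_F$ of~\cite{Luc26} are finite theories with pairs. For a two-valued pattern $\theta$, we write $\{x\mid\theta\}$ for $\exists x\ld x\land\theta$, and similarly for sets of pairs. A set of pairs $X$ is viewed as the family of its \emph{sections}
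\[
X_y\equiv\{v\mid\pr{y,v}\in X\}.
\]
These notations, and $x\in X$, are positive in $\theta$ and in $X$.

\subsection*{Henkin Models}

\begin{defn}
A \emph{Henkin model} $\HM=(M,\Int)$ is a model $M$ of \ax{Definedness} with a family $\Int$ of subsets of $M$, called \emph{internal}. Set variables range over $\Int$, and $|\mu X\ld\varphi|_\rho$ is the least $C\in\Int$ with $|\varphi|_{\rho[C/X]}\subseteq C$. We require that this least set always exists and that every pattern denotes an internal set. We say that $\HM$ \emph{has pairs} if \ax{Pair Total} and \ax{Pair Inj} hold in it.
\end{defn}

By induction on patterns, a pattern that is positive (negative) in $X$ defines a monotone (antitone) map on $\Int$. Hence $\mu X\ld\varphi$ denotes a fixpoint. The following proposition is the ML analogue of~\cite[Theorem~4.5]{GtC12}. It is proved in Appendix~\ref{ap:henkin}.

\begin{prop}\label{prop:henkin}
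Let $\Gamma$ be a finite theory containing \ax{Definedness}. Then $\Gamma\vdash\varphi$ iff $\varphi$ holds in every Henkin model of $\Gamma$.
\end{prop}

\subsection*{Semantics in $\KPS$}

\begin{lem}\label{lem:sem}
For each pattern $\varphi$, $\KPS$ proves that $(M,\rho)\mapsto|\varphi|_\rho$ is a total $\Sigma_1$ operation, where $\mu$ denotes the least pre-fixpoint among all subsets of $M$.
\end{lem}
\begin{proof}
We use induction on $\varphi$. The case of $\exists$ is $\Sigma$-replacement, and only $\mu$ needs an argument. Let $\Phi$ be the monotone $\Sigma_1$ operation defined by the body, and put $I_\xi=\bigcup_{\eta<\xi}\Phi(I_\eta)$ by $\Sigma$-recursion. By $\Sigma_1$-separation, $I=\{m\in M\mid\exists\xi\ m\in I_\xi\}$ is a set. By collection, $I=I_\lambda$ for some $\lambda$, so $\Phi(I)\subseteq I$. By induction, each $I_\xi$ is included in every pre-fixpoint. Thus $I$ is the least pre-fixpoint, and it is characterized by the $\Sigma_1$ condition $\exists\lambda\,(I=I_\lambda\land\Phi(I)\subseteq I)$.
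\end{proof}

So, for finite $\Gamma$, the statement $\Gamma\vDash\varphi$ is a sentence of set theory that has its intended meaning in $\KPS$. Moreover, if $V$ is a model of $\KPS$ and $M$ is an ML model in $V$, then $M$ together with its subsets in $V$ is a Henkin model.

\section{Characterizing Derivability in ML}
\label{sec:main}

In this section we start from a Henkin model with pairs and build a model of $\KPS$ around an extension of it.

\subsection{Expressing Non-Monotone Induction in ML}
\label{sec:stages}

Fix a Henkin model with pairs, and let $\Phi:\Int\to\Int$ be defined by a pattern $\Phi(X)$ with parameters. The pattern need not be positive in $X$. Replacing the negative occurrences of $X$ by a new variable $U$ gives a pattern $\Psi(X,U)$ that is positive in $X$ and negative in $U$, with $\Phi(X)=\Psi(X,X)$.

We want to simulate the iteration of $X\mapsto X\cup\Phi(X)$ by a family $S$ whose section $S_y$ consists of the elements produced before $y$. Define
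\[
\begin{aligned}
G(P)&\equiv\big\{\pr{y,w}\ \big|\ w\in\mu U\ld\{v\mid y\notin\Psi(P_v,U)\}\big\},\\
S&\equiv\mu P\ld G(G(P)),\qquad\qquad T\equiv G(S).
\end{aligned}
\]
These patterns are well formed, because the inner body is positive in $U$ and $G(P)$ is negative in $P$. Since $S$ is a fixpoint of $G\circ G$, we have $S=G(T)$. Then $T$ is a fixpoint of $G\circ G$ too, so $S\subseteq T$.

A \emph{cut} is an internal set $C$ such that $C\subseteq S_y$ for all $y\notin C$.

\begin{lem}\label{lem:cut}
Let $C$ be a cut. Then $S_x=T_x=C$ for all $x\in\Phi(C)\setminus C$, and $C\cup\Phi(C)$ is a cut.
\end{lem}
\begin{proof}
Let $x\in\Phi(C)\setminus C$. For $v\notin C$ we have $C\subseteq S_v$, hence $x\in\Psi(C,C)\subseteq\Psi(S_v,C)$. This says that
\[
\{v\mid x\notin\Psi(S_v,C)\}\subseteq C .
\]
So $C$ is a pre-fixpoint of the map whose least fixpoint is $G(S)_x=T_x$. Therefore $T_x\subseteq C\subseteq S_x\subseteq T_x$.

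Now let $y\notin C\cup\Phi(C)$, so that $C\subseteq S_y$. For $x\in\Phi(C)\setminus C$,
\[
\Psi(T_x,S_y)=\Psi(C,S_y)\subseteq\Psi(C,C)=\Phi(C),
\]
and so $y\notin\Psi(T_x,S_y)$. Since $S_y=G(T)_y$ includes $\{v\mid y\notin\Psi(T_v,S_y)\}$, we get $x\in S_y$. Hence $C\cup\Phi(C)\subseteq S_y$.
\end{proof}

The result of the iteration is the pattern
\[
W\equiv\mu X\ld\{x\mid S_x\text{ is a cut},\ x\in\Phi(S_x)\setminus S_x,\ S_x\subseteq X\}.
\]

\begin{thm}\label{thm:stages}
In every Henkin model with pairs:
\begin{enumerate}
\item if $x\in W$, then $x\in\Phi(S_x)\setminus S_x$ and $S_x\cup\Phi(S_x)\subseteq W$;
\item $\Phi(W)\subseteq W$;
\item if $x,y\in W$, then $x\in S_y$, or $y\in S_x$, or $S_x=S_y$;
\item every non-empty internal $D\subseteq W$ has an element $x$ with $S_x\cap D=\emptyset$.
\end{enumerate}
\end{thm}
\begin{proof}
An element is in $W$ iff it satisfies the three defining conditions with $X=W$. For $x\in W$, the set $C_x=S_x\cup\Phi(S_x)$ is a cut, by Lemma~\ref{lem:cut}.

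(1) Every $x'\in\Phi(S_x)\setminus S_x$ has $S_{x'}=S_x$, by Lemma~\ref{lem:cut}. So it satisfies the three conditions, and $C_x\subseteq W$.

(2) By (1), $W$ is the union of the cuts $C_x$ with $x\in W$, so it is a cut. An element $x\in\Phi(W)\setminus W$ would have $S_x=W$, and would therefore satisfy the three conditions. This contradicts $x\notin W$.

(3) If $y\notin C_x$, then $x\in C_x\subseteq S_y$. If $y\in C_x\setminus S_x$, then $S_y=S_x$.

(4) Otherwise $M\setminus D$ is a pre-fixpoint of the map defining $W$, and $W\cap D=\emptyset$.
\end{proof}

\begin{rem}
If all subsets are internal, Lemma~\ref{lem:cut} shows that the transfinite iterates of $X\mapsto X\cup\Phi(X)$ from $\emptyset$ are cuts and that $W$ is their union. This is Kreutzer's theorem~\cite{Kre04}, for structures with pairs. What matters below is that Theorem~\ref{thm:stages} holds in all Henkin models.
\end{rem}

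\subsection{Collecting Witnesses}
\label{sec:collect}

In this subsection and the next, Henkin models have pairs and at least two elements, so they are infinite.

We regard a Henkin model as a two-sorted first-order structure, with a sort of elements, a sort of internal sets, and a function symbol for each pattern. A formula is \emph{elementary} if it has no set quantifiers. Such a formula is expressed by a two-valued pattern, so it defines an internal set. A \emph{$\Pi$-formula} has the form $\forall\vec Z\,\theta$ with $\theta$ elementary. Extensionality and the semantic clauses are $\Pi$-sentences, and they axiomatize the Henkin models. The statement that a given pattern holds is also a $\Pi$-sentence.

We write $\HM\preceq_1\HN$ if $\HM$ is a substructure of $\HN$ and every $\Pi$-formula with parameters in $\HM$ has the same truth value in both. Note that $\HN$ may have new elements as well as new sets. The union of a $\preceq_1$-chain is a $\preceq_1$-extension of each of its members. Indeed, elementary formulas are preserved by induction on their structure, and a counterexample to a $\Pi$-formula lies in some member.

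Our aim is to satisfy the following scheme, where $\theta$ is elementary and may have parameters:
\[
\exists Y\ \forall Z\ \forall a\ \big(\theta(a,Z)\to\exists b\ \theta(a,Y_b)\big).\tag{\textsc{Col}}\label{eq:col}
\]
It says that a single family $Y$ contains a witness for each $a$ that has one. We first find a family that works against finitely many definable ways of producing $Z$ from $Y$.

\begin{lem}\label{lem:update}
Let $\theta(a,Z)$ be elementary and let $t_1(Y,\vec c),\ldots,t_k(Y,\vec c)$ be patterns, all with parameters in $\HM$. There is an internal set $W$ such that, for all $i$ and all elements $a,\vec c$,
\[
\theta(a,t_i(W,\vec c))\quad\text{implies}\quad\exists b\ \theta(a,W_b).
\]
\end{lem}
\begin{proof}
Coding $i$ and $\vec c$ by nested pairs, we may assume that there is a single pattern $t(Y,c)$. Call an element of the form $\pr{\pr{a,c},z}$ an \emph{$a$-entry}. Apply Theorem~\ref{thm:stages} to
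\[
\Phi(Y)\equiv\{\pr{\pr{a,c},z}\mid Y\text{ has no $a$-entry},\ \theta(a,t(Y,c)),\ z\in t(Y,c)\},
\]
and suppose that $\theta(a,t(W,c))$ holds.

If $W$ has no $a$-entry, then $\Phi(W)\subseteq W$ forces $t(W,c)=\emptyset=W_{\pr{a,c}}$. So $b=\pr{a,c}$ works.

Otherwise, let $x=\pr{\pr{a,c'},z}\in W$. Since $x\in\Phi(S_x)$, the set $S_x$ has no $a$-entry and $\theta(a,t(S_x,c'))$ holds. Let $y$ be any $a$-entry of $W$. Then $S_y$ has no $a$-entry either, so $S_y=S_x$ by Theorem~\ref{thm:stages}(3), and $y\in\Phi(S_x)$. Conversely, $\Phi(S_x)\subseteq W$. So $W$ and $\Phi(S_x)$ have the same $a$-entries. Hence $W_{\pr{a,c'}}=t(S_x,c')$, and $b=\pr{a,c'}$ works.
\end{proof}

\begin{thm}\label{thm:col}
Every Henkin model $\HM$ with pairs and at least two elements has a $\preceq_1$-extension that satisfies~\eqref{eq:col}.
\end{thm}
\begin{proof}
Fix one formula $\theta$ with parameters in $\HM$, and let $Y$ be a new set constant. Add to the complete first-order diagram of $\HM$ the sentences
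\[
\forall a\,\forall\vec c\ \big(\theta(a,t(Y,\vec c))\to\exists b\ \theta(a,Y_b)\big),
\]
for all patterns $t$ with parameters in $\HM$. By Lemma~\ref{lem:update} and compactness, this theory has a model $\HM'$.

Let $\HN$ have all the elements of $\HM'$, but only the sets $t(Y,\vec c)$, where $t$ is as above and $\vec c$ are elements of $\HM'$. Patterns are closed under substitution, so $\HN$ is a substructure of $\HM'$, and it contains $\HM$. As it has the same elements as $\HM'$, elementary formulas have the same truth values in both. A $\Pi$-formula true in $\HM$ is true in $\HM'$, hence in $\HN$. A $\Pi$-formula false in $\HM$ keeps its counterexample in $\HN$. Thus $\HM\preceq_1\HN$, and $\HN$ is a Henkin model with pairs.

Every set of $\HN$ has the form $t(Y,\vec c)$, so $\HN$ satisfies
\[
\forall Z\,\forall a\ \big(\theta(a,Z)\to\exists b\ \theta(a,Y_b)\big).
\]
This is a $\Pi$-formula, so it remains true in all $\preceq_1$-extensions of $\HN$. Iterating the construction, with unions at limit steps, we treat every $\theta$ with parameters in $\HM$. Repeating the whole process $\omega$ times and taking the union gives the required extension.
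\end{proof}

\subsection{Extracting a Universe of Sets}

We now use the familiar representation of sets by well-founded graphs (cf.~\cite[Section~VII.3]{Sim09}), with the elements of $M$ as urelements.

\begin{prop}\label{prop:universe}
Let $\HM$ be a Henkin model with pairs and at least two elements that satisfies~\eqref{eq:col}. There are a model $V$ of $\KPS$ and an ML model $\hat M$ in $V$ such that $\hat M$, together with its subsets in $V$, is isomorphic to $\HM$.
\end{prop}
\begin{proof}
Fix elements $0\neq1$, and call the elements $\pr{0,m}$ \emph{atoms}. For an internal set $E$, we call $E_v$ the set of children of $v$. We say that $E$ is a \emph{graph} if atoms have no children and $\mu X\ld\{v\mid E_v\subseteq X\}$ denotes $M$. This is an elementary condition. Its second part is equivalent to saying that every non-empty internal set $D$ has an element without children in $D$.

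\emph{The universe.} A bisimulation between two graphs is an internal relation such that, whenever $v$ is related to $v'$:
\begin{itemize}
\item if one of $v,v'$ is an atom, then $v=v'$;
\item each child of either is related to some child of the other.
\end{itemize}
The greatest bisimulation is defined by a greatest fixpoint pattern. Write $(E,r)\sim(E',r')$ if it relates $r$ to $r'$. Identities, converses, and composites of bisimulations are bisimulations, so $\sim$ is an equivalence.

Let $V$ consist of the pairs $(E,r)$, with $E$ a graph, modulo $\sim$. The members of $(E,r)$ are the objects $(E,v)$ with $v\in E_r$, and $(E,r)$ is an urelement iff $r$ is an atom. Both notions respect $\sim$, and the urelements correspond bijectively to the elements of $M$. Extensionality holds because the greatest bisimulation is a fixpoint. A bounded quantifier of $V$ becomes a quantifier over children. Hence every $\Delta_0$ formula about $(E,r),(E',r'),\ldots$ is an elementary formula about $E,r,E',r',\ldots$. This remains true if we allow predicates for internal relations between urelements.

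\emph{Forming sets.} We claim:
\begin{itemize}
\item[($*$)] if $Y$ and $J$ are internal, and $Y_b$ is a graph whenever $\pr{b,r}\in J$, then the objects $(Y_b,r)$ with $\pr{b,r}\in J$ form a set of $V$.
\end{itemize}
Put $\iota_b(v)=v$ if $v$ is an atom, and $\iota_b(v)=\pr{1,\pr{1,\pr{b,v}}}$ otherwise. Let $o=\pr{1,\pr{0,0}}$. Define an internal set $E$ as follows. For $b$ occurring in $J$, the children of $\iota_b(v)$ are the $\iota_b(u)$ with $u$ a child of $v$ in $Y_b$. The children of $o$ are the $\iota_b(r)$ with $\pr{b,r}\in J$. Other elements have no children. By induction along $Y_b$, every $\iota_b(v)$ lies in $\mu X\ld\{v\mid E_v\subseteq X\}$, and then so does $o$. So $E$ is a graph. Each $\iota_b$ is a bisimulation, so $(E,o)$ is the required set.

\emph{The basic axioms.} Pair, union, and $\Delta_0$-separation are instances of~($*$). So is the existence of the transitive set $\{(E,v)\mid v\in M\}$, which includes $(E,r)$.

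For foundation, let $(E,r)$ be non-empty, and let $D$ be the internal set of all $v$ such that $(E,v)$ is a member of $(E,r)$. If $v\in D$ has no child in $D$, then $(E,v)$ is $\in$-minimal in $(E,r)$.

For infinity, let $s(v)=\pr{1,\pr{1,v}}$, and let $N$ be the least internal set that contains $o$ and is closed under $s$. Put $E_{s(v)}=\{v\}$ for $v\in N$, and let the other sections of $E$ be empty. By induction on $N$, $E$ is a graph. The set $\{(E,v)\mid v\in N\}$ witnesses infinity.

\emph{Collection and separation.} Let $(E,r)$ be a set and let $\delta(x,z)$ be a $\Delta_0$ formula with parameters. Apply~\eqref{eq:col} to the elementary formula
\[
\theta(a,Z):\quad Z\text{ is a graph, and }\delta((E,a),(Z,q))\text{ for some element }q .
\]
For the resulting family $Y$, the objects $(Y_b,q)$ with $Y_b$ a graph form a set $w$, by~($*$). For every member $x$ of $(E,r)$,
\[
\exists z\ \delta(x,z)\quad\text{iff}\quad\exists z\in w\ \delta(x,z).
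\]
This gives $\Delta_0$-collection, and it reduces $\Sigma_1$-separation to $\Delta_0$-separation. So $V$ is a model of $\KPS$.

\emph{The model $\hat M$.} By~($*$), the urelements form a set. By $\Delta_0$-separation with predicates for internal relations, every internal subset of $M$ gives a set of urelements, and application gives a set of triples of urelements. This defines $\hat M$. Conversely, membership in a set of urelements $(E,r)$ is elementary, so every subset of $\hat M$ in $V$ comes from an internal set.
\end{proof}

\subsection{The Characterization}

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite theory with pairs, whose axioms may contain free set variables, and let $\varphi$ be a pattern. Then $\Gamma\vdash\varphi$ iff $\KPS$ proves $\Gamma\vDash\varphi$.
\end{thm}
\begin{proof}
Suppose that $\Gamma\vdash\varphi$. Let $V$ be a model of $\KPS$, and let $M$ be a model of $\Gamma$ in $V$. By Lemma~\ref{lem:sem}, $M$ with its subsets in $V$ is a Henkin model of $\Gamma$, so $\varphi$ holds in it. Hence $\Gamma\vDash\varphi$ is true in every model of $\KPS$, and is provable in $\KPS$.

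Suppose that $\Gamma\nvdash\varphi$. By Proposition~\ref{prop:henkin}, $\varphi$ fails in some Henkin model of $\Gamma$. If this model has one element, all its subsets are internal. Then $\Gamma\vDash\varphi$ is false, so $\KPS$ does not prove it. Otherwise, take a $\preceq_1$-extension that satisfies~\eqref{eq:col}, by Theorem~\ref{thm:col}. The same patterns hold in the extension, since holding is expressed by $\Pi$-sentences. Proposition~\ref{prop:universe} now gives a model of $\KPS$ in which $\hat M$ satisfies $\Gamma$ but not $\varphi$.
\end{proof}

\section{Reasoning about Initial Algebras and Final Coalgebras in ML}
\label{sec:data}

We recall what the axioms of~\cite[Section~4]{Luc26} say. A \emph{code} on $B[a]$ is an element $f$ whose application yields a singleton on each position $b\in B[a]$ and the empty set on every other element. If $B[a]$ is empty, the only code is one fixed element with empty application. Both theories require $\cons\,\pr{a,f}$ to be a single element whenever $f$ is a code on $B[a]$ \ax{Functional}. Let $\Phi_F(X)$ be the set of the elements $\cons\,\pr{a,f}$ such that all values of $f$ lie in $X$. We identify a sort with its set of inhabitants.
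\begin{itemize}
\item $\Gamma^\mu_F$ says that $\cons$ is injective on such pairs \ax{No Confusion} and that $\mu F$ is the least fixpoint of $\Phi_F$ \ax{No Junk}. Two codes of the same function $B[a]\to\mu F$ are equal \ax{Ext}. Every such function, given by a set variable for its graph, has a code \ax{Tab}.
\item $\Gamma^\nu_F$ says that the destructors $\out$ and $\nxt$ recover $a$ and $f$ \ax{No Coconfusion} and that $\nu F$ is the greatest fixpoint of $\Phi_F$ \ax{No Cojunk}. Bisimilar elements of $\nu F$ are equal \ax{Bisimilarity}. The theory specifies \emph{paths}, i.e., finite lists of pairs $\pr{a,b}$ with $b\in B[a]$, as a term algebra.

Its last axiom, \ax{Realisation}, concerns a set variable that labels some paths by shapes. Suppose that each path has at most one label, that the empty path has a label, and that a path labelled $a$ has all its extensions by $\pr{a,b}$ labelled. Then the labelling agrees with some $x\in\nu F$ on all the paths of $x$.
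\end{itemize}

\subsection{Adequacy in $\KPS$}

A \emph{tree} is a partial function $\tau$ from paths to shapes such that $\tau$ is defined on the empty path, and is defined on $\pi\cdot(a,b)$ iff $\tau(\pi)=a$. It is \emph{well-founded} if every non-empty subset of its domain has an element with no one-step extension in that subset. We write $\supp(a,g)$ for the tree with root $a$ and immediate subtrees $g(b)$, for $b\in B[a]$. In $\KPS$, the trees form a class that need not be a set.

Every coalgebra whose carrier is a set has a \emph{behaviour} function $\beta$ into the trees, defined by recursion on the length of paths. If $x$ has shape $a$ and children $g$, then $\beta(x)=\supp(a,\beta\circ g)$. The fixpoint and (co)confusion axioms make both $\mu F$ and $\nu F$ coalgebras. The next lemma checks that the adequacy theorems of~\cite{Luc26} need no more than $\KPS$.

\begin{lem}\label{lem:adequacy}
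$\KPS$ proves the following.
\begin{enumerate}
\item In every model of $\Gamma^\mu_F$, $\beta$ is a bijection from $\mu F$ onto the class of well-founded trees.
\item In every model of $\Gamma^\nu_F$, $\beta$ is a bijection from $\nu F$ onto the class of all trees.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By \ax{No Junk}, a subset of $\mu F$ that contains $x$ whenever it contains the children of $x$ is all of $\mu F$. We apply this to two sets. The first consists of the $x$ with $\beta(x)$ well-founded; it exists by $\Pi_1$-separation. The second consists of the $x$ whose behaviour is shared by no other element of $\mu F$; it has the closure property by \ax{Ext}. So $\beta$ is an injection into the well-founded trees.

Let $\tau$ be well-founded, and let $D$ be the set of its paths at which the subtree is not in the range of $\beta$. Suppose that $\pi\in D$ has no one-step extension in $D$, and let $a=\tau(\pi)$. The immediate subtrees at $\pi$ have unique preimages, which form a function $B[a]\to\mu F$. It has a code $f$ by \ax{Tab}, and the behaviour of $\cons\,\pr{a,f}$ is the subtree at $\pi$. This is a contradiction, so $D$ is empty.

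(2) The kernel of $\beta$ is a set and a bisimulation, so $\beta$ is injective by \ax{Bisimilarity}. The map from finite sequences to the paths of the model is injective, by induction on length. It is surjective because its range is closed under the path constructors. Given a tree $\tau$, apply \ax{Realisation} to its copy in the model. We get $x$ with $\beta(x)\subseteq\tau$. A tree included in another tree is equal to it, by induction on the length of paths.
\end{proof}

\paragraph{Deriving the Recursion Principle}
For $x\in\mu F$, let $X\rst x$ be the pattern for the set of pairs in $X$ whose first component is a child of $x$. The step of the recursion is a pattern $\chi(x,X)$, which need not be positive in $X$.

\begin{prop}\label{prop:rec}
Let $\Gamma\supseteq\Gamma^\mu_F$ be finite, and suppose that $\Gamma\vdash\forall x{:}\mu F\ld\exists y\ld\chi(x,X)=y$, with $y$ fresh. There is a pattern $\mathit{rec}$ for which $\Gamma$ derives that it is the unique graph of a function on $\mu F$ satisfying
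\[
\forall x{:}\mu F\ld\pr{x,\chi(x,\mathit{rec}\rst x)}\in\mathit{rec}.
\]
\end{prop}
\begin{proof}
By Proposition~\ref{prop:henkin}, we may argue in a Henkin model of $\Gamma$. Let $\mathit{rec}$ be the pattern $W$ of Theorem~\ref{thm:stages} for
\[
\Phi(X)\equiv\{\pr{x,\chi(x,X\rst x)}\mid x\in\mu F,\ X_x=\emptyset,\ X_y\neq\emptyset\text{ for every child $y$ of $x$}\}.
\]
If $p,q\in W$ have the same first component, then $p\notin S_q$ and $q\notin S_p$. So $S_p=S_q$, and hence $p=q$. Thus $W$ is the graph of a function. For $p=\pr{x,z}\in W$, the subset $S_p$ of $W$ is defined on all children of $x$. Therefore $S_p\rst x=W\rst x$, which gives the recursion equation at $x$. Since $\Phi(W)\subseteq W$, the domain of $W$ contains $x$ whenever it contains the children of $x$, so it is $\mu F$. Uniqueness follows by the same induction.
\end{proof}

\paragraph{Deriving the Corecursion Principle}
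A coalgebra is described by three set variables: its carrier $C$, the graph $H$ of a function $h:C\to A$, and the graph $N$ of a function that assigns an element $n(x,b)\in C$ to each $x\in C$ and $b\in B[h(x)]$. Put
\[
\mathit{unfold}\equiv\nu R\ld\{\pr{x,y}\mid x\in C,\ y\in\nu F,\ \out\,y=h(x),\ \forall b{:}B[h(x)]\ld\pr{n(x,b),\nxt\,y\,b}\in R\}.
\]

\begin{prop}\label{prop:corec}
$\Gamma^\nu_F$ derives that, if $C,H,N$ describe a coalgebra, then $\mathit{unfold}$ is the graph of the unique coalgebra morphism $C\to\nu F$.
\end{prop}
\begin{proof}
The statement is a pattern, with a further free set variable for uniqueness. By Theorem~\ref{thm:main}, we may prove it in $\KPS$. The set of the pairs $\pr{x,y}$ with $\beta(x)=\beta(y)$ is a post-fixpoint of the body. It includes every post-fixpoint, by induction on the length of paths. So it equals $\mathit{unfold}$, and by Lemma~\ref{lem:adequacy}(2) it is the graph of a morphism. The graph of any morphism is a post-fixpoint, so it is included in $\mathit{unfold}$, hence equal to it.
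\end{proof}

\begin{rem}
The example given in~\cite{Luc26} of a semantic consequence that might not be derivable is that bisimilar elements of $\mu F$ are equal. It is derivable from $\Gamma^\mu_F$, by Lemma~\ref{lem:adequacy}(1) and Theorem~\ref{thm:main}, since bisimilar elements have the same behaviour.
\end{rem}

\subsection{The Strength of the Theories}

We consider the standard specifications of~\cite[Definition~4.20]{Luc26}, which have no parameter sorts.

\begin{defn}\label{def:level}
A \emph{data type theory} consists of the axioms of~\cite{Luc26} for definedness, sorts, pairs, and the empty code, together with the axioms of a finite list of sorts. Each sort in the list is one of the following:
\begin{itemize}
\item a finite sort, given by distinct constants;
\item the product of two earlier sorts;
\item a dependent sum $\sum_{a:A}B[a]$;
\item the sort $\mu F$ with the axioms $\Gamma^\mu_F$, or the sort $\nu F$ with the axioms $\Gamma^\nu_F$, for the container $F$ with shapes $A$ and positions $B[a]$.
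\end{itemize}
Here $A$ and the values of $B$ are earlier sorts. The family $B$ is constant, or is defined by cases on a finite sort $A$, or by cases on the tag when $A$ is a dependent sum over a finite sort.

The \emph{intended classes} of the sorts are the corresponding finite sets, products, sums, classes of well-founded trees, and classes of trees. In ZFC they are all sets. The \emph{level} of the theory is the least $n\ge0$ such that they all have cardinality at most $\beth_n$.
\end{defn}

\begin{lem}\label{lem:size}
For a data type theory of level $n$, $\KPS$ proves that all the intended classes are sets iff $\Omega_n$ exists, and that in this case they inject into $\Omega_n$.
\end{lem}
\begin{proof}
We assign to each sort a \emph{size} in the list $0<1<2<\cdots<\Omega_0<\Omega_1<\cdots$. We then show in $\KPS$, assuming the earlier sorts to be sets in bijection with their sizes, that the new class is a set iff its size exists, and that it is then in bijection with its size. Since $\Omega_k$ has cardinality $\beth_k$, this proves the lemma. We use the Cantor--Bernstein theorem and the bijections $\Omega_k\times\Omega_k\cong\Omega_k^{<\omega}\cong\Omega_k$, none of which needs choice.

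A family splits $A$ into finitely many blocks of known size, on each of which it is constant. So the cases of finite sorts, products, and dependent sums are immediate.

Consider a container, and discard its empty blocks. Let $\alpha$ be the size of $A$ and $\kappa$ the largest size of a position set. Call a shape a \emph{leaf} if it has no positions, and \emph{inner} otherwise. If no shape is inner, both $\mu F$ and $\nu F$ have size $\alpha$. So let some shape be inner. If there is no leaf, $\mu F$ has size $0$. If there is only one shape, $\nu F$ has size $1$.

In the remaining cases there are at least two shapes, and the class contains some tree $\tau$. The map $a\mapsto\supp(a,b\mapsto\tau)$ injects $A$ into the class, so the class has two distinct elements $\tau_0,\tau_1$.

\emph{Case 1: the sort is $\mu F$ and $\kappa$ is finite, or the sort is $\nu F$ and there is only one inner shape, with one position.} The size is $\max(\alpha,\Omega_0)$. Iterating an inner shape above a leaf injects $\omega$ into the class. Conversely, all trees in the class are finite, with at most one exception. A finite tree is determined by the list of its shapes in preorder, which is an element of $A^{<\omega}$.

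\emph{Case 2: otherwise.} Let $k=1$ if $\kappa$ is finite, and $k=j+1$ if $\kappa=\Omega_j$. The size is $\Omega_m=\max(\alpha,\Omega_k)$.

We first inject $\Omega_k$ into the class. If $\kappa=\Omega_j$, take a shape with that many positions and attach $\tau_0$ or $\tau_1$ at each of them. If $\kappa$ is finite, the sort is $\nu F$, and there are either two inner shapes or a shape with at least two positions. With two inner shapes, label all nodes at depth $i$ by one or the other, according to the $i$-th bit of a subset of $\omega$. With a shape that has two positions, repeat it along an infinite branch, and attach $\tau_0$ or $\tau_1$ at the other positions of the $i$-th node. So, if the class is a set, then $\Omega_k$ exists, and hence so does $\Omega_m$.

Conversely, a tree is determined by a partial function from finite sequences of positions to shapes. These sequences inject into $\Omega_{m-1}$, and the shapes inject into the subsets of $\Omega_{m-1}$. So a tree is coded by a subset of $\Omega_{m-1}+\Omega_{m-1}^2\cong\Omega_{m-1}$. If $\Omega_m$ exists, the trees therefore form a set that injects into $\Omega_m$. The well-founded trees form a subset of it, by $\Pi_1$-separation.
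\end{proof}

\begin{prop}\label{prop:model}
For a data type theory $\Gamma$ of level $n$, $\KPS$ proves that $\Gamma$ has a model iff $\Omega_n$ exists.
\end{prop}
\begin{proof}
In a model of $\Gamma$, each sort is in bijection with its intended class, by induction along the list of sorts. For finite sorts, products, and sums, this is what the axioms say. For $\mu F$ and $\nu F$, we transport Lemma~\ref{lem:adequacy} along the finitely many bijections already obtained. So the intended classes are sets, and $\Omega_n$ exists by Lemma~\ref{lem:size}. Conversely, if $\Omega_n$ exists, then the intended classes are sets, and Lemma~\ref{lem:standard} in Appendix~\ref{ap:model} gives a model.
\end{proof}

Arithmetic is available in every theory with pairs. Given $x\neq y$, take $\pr{x,x}$ as zero and $z\mapsto\pr{y,z}$ as successor, and define the natural numbers and the graphs of addition and multiplication by least fixpoints. For a sentence $\sigma$ of first-order arithmetic, let $\sigma^\ML$ be the pattern saying that $\sigma$ holds in this structure for all $x\neq y$.

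\begin{thm}\label{thm:strength}
Let $\Gamma$ be a data type theory of level $n$, and let $\sigma$ be an arithmetical sentence. Then $\Gamma\vdash\sigma^\ML$ iff $\KPS_n\vdash\sigma$.
\end{thm}
\begin{proof}
Argue in $\KPS$. A model of $\Gamma$ has at least two elements, since the empty code has empty application and some element of $\mathsf{def}$ does not. For $x\neq y$, the structure defined above is isomorphic to $(\omega,+,\times)$. So $\Gamma\vDash\sigma^\ML$ is equivalent to ``if $\Gamma$ has a model, then $\sigma$''. The result follows from Proposition~\ref{prop:model} and Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:hierarchy}
Let $\Gamma$ and $\Gamma'$ be data type theories of levels $n$ and $n'$.
\begin{enumerate}
\item $\Gamma$ derives the consistency of $(n+1)$-th order arithmetic with full comprehension.
\item $\Gamma'$ derives the consistency of $\Gamma$ iff $n'>n$.
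\end{enumerate}
\end{cor}
\begin{proof}
(1) In $\KPS_n$, the sets $\Omega_0,\ldots,\Omega_n$ form a model of that arithmetic.

(2) In $\KPS_{n+1}$, the carrier of the model given by Lemma~\ref{lem:standard} is an image of a subset of $\Omega_n$, so it has a power set. The values of all patterns can then be defined by a single recursion, and soundness is proved by induction on derivations. So $\KPS_{n+1}$ proves that $\Gamma$ is consistent.

Suppose that $n'\le n$ and that $\Gamma'$ derives the consistency of $\Gamma$. By Theorem~\ref{thm:strength}, $\Gamma$ derives it too. Since $\Gamma$ is finite and consistent and interprets Peano arithmetic, this contradicts G\"odel's second incompleteness theorem.
\end{proof}

\section{Case Study: Lists, Streams, and Moore Machines}
\label{sec:streams}

The table gives the levels of some data types, where $\mathbf 2=\{0,1\}$.
\begin{center}\small
\begin{tabular}{lll}
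\hline
Data type & Sort & Level\\
\hline
finite lists of bits & $\mu X\ld\mathbf 1+\mathbf 2\times X$ & $0$\\
conatural numbers & $\nu X\ld\mathbf 1+X$ & $0$\\
streams of bits & $\nu X\ld\mathbf 2\times X$ & $1$\\
well-founded $\omega$-branching trees & $\mu X\ld\mathbf 1+X^{\mathbb N}$ & $1$\\
Moore machines, $I$ finite and non-empty & $\nu X\ld\mathbf 2\times X^I$ & $1$\\
Moore machines, $I$ a largest earlier sort, of size $\beth_n$ & $\nu X\ld\mathbf 2\times X^I$ & $n+1$\\
\hline
\end{tabular}
\end{center}
So every level occurs. The theory of finite lists has the arithmetical theorems of $\Pi^1_2\CA_0$, while the theory of streams derives the consistency of full second-order arithmetic. Adding a data type by the axioms of~\cite{Luc26} is therefore not, in general, a conservative extension.

For streams, the whole increase is due to \ax{Realisation}. Indeed, the construction of Appendix~\ref{ap:model} with the empty set of trees gives, in $\KPS$, a model of all the other axioms. By the proof of Theorem~\ref{thm:strength}, these axioms derive exactly the arithmetical theorems of $\KPS$.

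\subsection*{Boundary Cases}

The same examples show that three natural extensions of $\KPS$ prove too much.

\begin{prop}\label{prop:sharp}
Theorem~\ref{thm:main} becomes false if $\KPS$ is extended by any one of the following: the power set of $\omega$, $\Sigma_2$-separation, or countable choice.
\end{prop}
\begin{proof}
The first extension proves the consistency of $\Pi^1_2\CA_0$. So does the second, since it includes $\Pi^1_3\CA_0$ (see~\cite[Sections~VII.3 and~VII.7]{Sim09}). Each therefore proves that the corresponding pattern holds in all models of the theory of lists. By Theorem~\ref{thm:strength} and G\"odel's theorem, that theory does not derive the pattern.

For choice, take the theory of streams, and view a stream as a sequence of streams by pairing its indices. Consider the pattern, with a free set variable $R$, which says: if $R_i$ is a non-empty set of streams for every natural number $i$, then some stream has its $i$-th component in $R_i$ for all $i$. By Lemma~\ref{lem:adequacy}, $\KPS$ with countable choice proves that it holds in all models. If it were derivable, ZF would prove this too. As ZF proves that there is a model, it would prove countable choice for sets of reals. It does not~\cite[Chapter~5]{Jec73}.
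\end{proof}

\section{Case Study: Fixpoints over the Reals and over the Sets}
\label{sec:higher}

Sections~\ref{sec:stages} and~\ref{sec:collect} use only first-order definability, nested least fixpoints, and pairing. They therefore apply to first-order logic with monadic least fixpoints, where formulas with a distinguished variable take the place of patterns. We use this to obtain analogues of M\"ollerfeld's theorem over the reals and over the universe of sets. In these settings well-foundedness is a first-order property, which is known to change the relations between comprehension and inductive definitions~\cite{Sat15}.

Let $\Th$ be a set of sentences $\forall\vec X\,\theta$, where $\theta$ is first-order and $\vec X$ are unary predicate variables. Assume that $\Th$ provides two distinct elements and a definable total injective pairing. We compare two extensions of $\Th$.
\begin{itemize}
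\item The first-order theory $\mu\Th$ has arbitrarily nested least fixpoints of positive formulas, with parameters. Its axioms are the pre-fixpoint axioms, the induction schemes saying that each fixpoint is included in every definable pre-fixpoint, and the instances of $\Th$ for all formulas of the extended language.
\item The two-sorted theory $\Th+\Pi^1_1\CA$ has no fixpoints. It adds to $\Th$ comprehension, with parameters, for the formulas $\forall Z\,\theta$ with $\theta$ first-order.
\end{itemize}
A model of $\mu\Th$ together with its definable sets is a Henkin model of $\Th$, and every Henkin model of $\Th$ satisfies $\mu\Th$.

\begin{thm}\label{thm:higher}
Suppose that $\Th+\Pi^1_1\CA$ proves that the well-foundedness of a relation $X$ is equivalent to a first-order formula in $X$. Then $\mu\Th$ and $\Th+\Pi^1_1\CA$ prove the same first-order sentences of the original language.
\end{thm}
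\begin{proof}
By Theorem~\ref{thm:col}, a Henkin model of $\Th$ has a $\preceq_1$-extension that satisfies~\eqref{eq:col}. The extension satisfies $\Th$ and the same first-order sentences. It also satisfies $\Pi^1_1$-comprehension, because $\{a\mid\exists Z\,\theta(a,Z)\}=\{a\mid\exists b\,\theta(a,Y_b)\}$ for a suitable $Y$.

Conversely, we show that every model $(M,\Int)$ of $\Th+\Pi^1_1\CA$ is a Henkin model. The \emph{table} of a formula $\varphi(\vec x,\vec X)$ is the set of tuples $\vec x$ that satisfy it. We prove, by induction on the nesting depth of fixpoints, that every formula has an interpretation and that its table is a total operation of $\vec X$ on $\Int$ with a $\Sigma^1_1$ graph. Such operations are closed under composition, which takes care of connectives and element quantifiers.

Observe that a monotone operation $\Phi$ with a $\Sigma^1_1$ graph has a least pre-fixpoint in $\Int$. Indeed, $\Phi(X)\subseteq X$ is $\Sigma^1_1$, so the intersection of all pre-fixpoints is $\Pi^1_1$.

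Let $\varphi(X,z,\vec x)$ have depth at most $d$ and be positive in $X$, and put
\[
\Phi(X)=\{\pr{\vec x,z}\mid\varphi(X_{\vec x},z,\vec x)\}.
\]
This is the table of a formula of depth at most $d$, so $\Phi$ has a least pre-fixpoint. Its sections are the least pre-fixpoints of $\varphi$ for the individual values of $\vec x$. Hence it is the table of $\mu X\ld\varphi$.

It remains to define this table by a $\Sigma^1_1$ formula. Carry out the construction of Section~\ref{sec:stages} for $\Phi$. As $\Phi$ is positive, the inner fixpoint disappears, and $G(P)=\{\pr{y,v}\mid y\notin\Phi(P_v)\}$ has depth at most $d$. So $G\circ G$ has a $\Sigma^1_1$ graph, and $S$ exists. With $S$ as a parameter, the body of $W$ has depth at most $d$, so $W$ exists too. The proof of Theorem~\ref{thm:stages} therefore applies. It shows that the following condition on $C$ holds for $C=W$:
\begin{quote}
$\Phi(C)\subseteq C$, and there is $S$ such that the relation $y\in S_x$ is well-founded on $C$, and $S_x\subseteq C$ and $x\in\Phi(S_x)$ for all $x\in C$.
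\end{quote}
If $C$ satisfies this condition and $C'$ is a pre-fixpoint, then $C\setminus C'$ has no minimal element, so it is empty. Thus the condition characterizes the least pre-fixpoint. It is $\Sigma^1_1$, by the induction hypothesis and the assumption on well-foundedness.
\end{proof}

\begin{cor}\label{cor:higher}
In the following, all axiom schemes are extended to the formulas with fixpoints.
\begin{enumerate}
\item ZFC with nested fixpoints proves the same sentences about sets as G\"odel--Bernays set theory with choice for sets and $\Pi^1_1$-comprehension.
\item Second-order arithmetic with dependent choice and nested fixpoints over the reals proves the same second-order sentences as third-order arithmetic with $\Pi^2_1$-comprehension and dependent choice for relations on the reals.
\end{enumerate}
\end{cor}
\begin{proof}
State the schemes with a predicate variable. In (2), treat both numbers and reals as individuals. In both cases, a relation is well-founded iff it has no descending $\omega$-sequence, which is a first-order condition. In (2), this follows from dependent choice. In (1), if a non-empty class $D$ has no minimal element, then by reflection some non-empty set $D\cap V_\alpha$ has none, and choice gives a descending sequence. Now apply Theorem~\ref{thm:higher}.
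\end{proof}

\section{Conclusion}

For finite theories with pairs, the derivable patterns are exactly those whose validity is provable in $\KPS$ (Theorem~\ref{thm:main}). To show that a pattern is derivable, one may therefore reason about models with ordinals, recursion, and $\Sigma_1$-separation. Power sets and choice may be used only as far as the theory itself supplies them. For the data type theories of Definition~\ref{def:level}, the number of power sets supplied is the level, and it determines the arithmetical strength (Theorem~\ref{thm:strength}).

The following questions are not settled here:
\begin{itemize}
\item how large the ML derivation obtained from a proof in $\KPS$ must be, since the compactness argument gives no explicit bound;
\item how to characterize derivability for theories without pairs;
\item whether dependent choice can be removed from Corollary~\ref{cor:higher}(2).
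\end{itemize}

\appendix

\section{Completeness for Henkin Models}
\label{ap:henkin}

We use the completeness theorem for the fixpoint-free fragment with definedness~\cite{CR19}: a fixpoint-free pattern that holds in all models of \ax{Definedness} is derivable from that axiom. Free set variables are treated there as symbols. By set variable substitution, all instances of such patterns are derivable, and we call them \emph{basic}. We also use two direct consequences of the framing and propagation rules. First, $\vdash\psi$ implies $\vdash\floor{\psi}$. Second, $\vdash(x\in\exists y\ld\psi)\leftrightarrow\exists y\ld x\in\psi$ for distinct variables $x,y$. In this appendix, $\vdash$ means derivability from $\Gamma$.

\begin{lem}\label{lem:local}
If $\chi$ is positive in $Z$, then $\vdash(\chi[\psi/Z]\subseteq\psi)\to((\mu Z\ld\chi)\subseteq\psi)$.
\end{lem}
\begin{proof}
Let $\theta$ be a pattern of the form $\floor{\alpha}$. The pattern $\floor{\theta\to\gamma}\to(\theta\to\floor{\gamma})$ is basic, so
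\begin{equation}\label{eq:nec}
\vdash\theta\to\gamma\quad\text{implies}\quad\vdash\theta\to\floor{\gamma}.
\end{equation}
We first show, by induction on an arbitrary pattern $\chi$, that
\begin{equation}\label{eq:cong}
\vdash\theta\to(\psi_i\leftrightarrow\psi_i')\text{ for all }i\quad\text{implies}\quad
\vdash\theta\to(\chi[\vec\psi/\vec X]\leftrightarrow\chi[\vec\psi'/\vec X]).
\end{equation}
Bound variables are chosen fresh. Implication and $\exists$ need only first-order reasoning. For application, use~\eqref{eq:nec} and the basic pattern saying that equal arguments give equal applications.

For a fixpoint, let $\mu Z\ld\chi_1$ and $\mu Z\ld\chi_2$ be the two substituted patterns, and put $\delta\equiv\theta\to\mu Z\ld\chi_2$. Then $\vdash\theta\to(\delta\leftrightarrow\mu Z\ld\chi_2)$. The induction hypothesis, with $Z$ added to $\vec X$, gives
\[
\vdash\theta\to(\chi_1[\delta/Z]\leftrightarrow\chi_2[\mu Z\ld\chi_2/Z]).
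\]
By the pre-fixpoint axiom, $\vdash\chi_1[\delta/Z]\to\delta$. The Knaster--Tarski rule then gives $\vdash(\mu Z\ld\chi_1)\to\delta$, which is one direction of~\eqref{eq:cong}. The other direction is symmetric.

Now let $\theta\equiv(\chi[\psi/Z]\subseteq\psi)$ and $\delta\equiv\theta\to\psi$. By~\eqref{eq:cong}, $\vdash\theta\to(\chi[\delta/Z]\leftrightarrow\chi[\psi/Z])$, and so $\vdash\chi[\delta/Z]\to\delta$. The Knaster--Tarski rule gives $\vdash\theta\to((\mu Z\ld\chi)\to\psi)$, and we conclude by~\eqref{eq:nec}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:henkin}]
Soundness is checked as for ordinary models. Substitution and the Knaster--Tarski rule are sound because every pattern denotes an internal set.

Suppose that $\Gamma\nvdash\varphi$; we may assume that the signature is countable. Call a set of patterns consistent if the negation of no finite conjunction of its members is derivable. Then $\{\neg\floor{\varphi}\}$ is consistent. The usual Lindenbaum construction extends it to a maximal consistent set $\Theta$ with witnesses: if $\exists y\ld\psi$ is in $\Theta$, then so is $\psi[z/y]$ for some variable $z$.

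Let $M$ consist of the classes $\bar x$ of element variables, where $x$ and $y$ are identified when $(x=y)\in\Theta$. For a pattern $\psi$, let
\[
[\psi]=\{\bar x\mid(x\in\psi)\in\Theta\},
\]
and let $\Int$ consist of all the sets $[\psi]$. Interpret $\sigma$ by $[\sigma]$, and put $\bar x\cdot\bar y=[x\,y]$. The basic patterns, the law for $\exists$ above, and the witnesses show that these definitions are independent of representatives and that
\[
[x]=\{\bar x\},\quad[\bot]=\emptyset,\quad[\psi\to\psi']=(M\setminus[\psi])\cup[\psi'],\quad
[\psi\,\psi']=[\psi]\cdot[\psi'],\quad[\exists y\ld\psi]=\bigcup_z[\psi[z/y]].
\]
They also show that $[\psi]\subseteq[\psi']$ iff $(\psi\subseteq\psi')\in\Theta$, and that $[\psi]=M$ for derivable $\psi$.

Let $s$ substitute element variables for element variables and patterns for set variables. It induces the valuation $\rho_s$ with $\rho_s(x)=\overline{s(x)}$ and $\rho_s(X)=[s(X)]$, and every valuation into $\Int$ arises in this way. We claim that $|\chi|_{\rho_s}$ is defined and equals $[\chi s]$, for all $\chi$ and $s$.

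The proof is by induction on $\chi$, and the equations above cover all cases except $\mu$. Write $(\mu Z\ld\chi)s$ as $\mu Z\ld\chi'$. By the induction hypothesis, the body defines the map $[\psi]\mapsto[\chi'[\psi/Z]]$ on $\Int$. The set $[\mu Z\ld\chi']$ is a pre-fixpoint of this map, by the pre-fixpoint axiom. It is the least one in $\Int$, by Lemma~\ref{lem:local}.

So $(M,\Int)$ is a Henkin model. It satisfies $\Gamma$, because all substitution instances of the axioms are derivable. It does not satisfy $\varphi$, because $[\varphi]\neq M$.
\end{proof}

\section{A Standard Model in $\KPS$}
\label{ap:model}

The combined construction of~\cite[Appendix~B]{Luc26} gives a model of every data type theory. It creates codes for all functions from position sets into the carrier, and so needs stages up to a regular cardinal. We restrict the codes so that $\omega$ stages suffice.

\begin{lem}\label{lem:standard}
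Let $\Gamma$ be a data type theory of level $n$. Then $\KPS_n$ proves that $\Gamma$ has a model whose carrier is an image of a subset of $\Omega_n$.
\end{lem}
\begin{proof}
For each container $F$ of $\Gamma$, let $K_F$ be the class of all its trees if $\nu F$ is one of the sorts, and the class of its well-founded trees otherwise. By Lemma~\ref{lem:size}, all intended classes are sets that inject into $\Omega_n$.

\emph{The carrier.} As in~\cite{Luc26}, objects of different kinds, and trees of different containers, carry different tags. We start with the symbols, the elements of the intended sets, and one code for each function $g:B[a]\to K_F$ with $B[a]\neq\emptyset$. Equal functions share their code. These functions form a set, because $(a,g)\mapsto\supp(a,g)$ is a bijection onto $K_F$. We then close under pairs, finite sequences, partial applications of symbols, compound sort names, and \emph{fresh terms} $(F,a,f)$. All of these are tagged finite tuples. So the closure is reached by $\Sigma$-recursion on $\omega$, and it is an image of a subset of $\Omega_n$.

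\emph{The interpretation.} Application is given by the same finite list of clauses as in~\cite{Luc26}, so it is a set by separation. Each sort name has its intended set of inhabitants, and paths are finite sequences. The code of $g$ yields $g(b)$ on each $b$ in the domain of $g$, and nothing on other elements. If $f$ behaves as a code on $B[a]$, then $\cons\,\pr{a,f}$ is the corresponding tree when all values of $f$ lie in $K_F$, and is the fresh term $(F,a,f)$ otherwise. The destructors invert both cases.

\emph{The axioms.} The axioms on sorts, pairs, and paths, as well as \ax{Functional}, follow directly from the clauses. Suppose that an element behaves as a code on a non-empty $B[a]$, and that its values are trees or fresh terms of $F$. Then it is one of the codes created above. This is~\cite[Lemma~B.5]{Luc26}, whose proof is an inspection of the clauses and does not depend on which functions have received codes. It yields \ax{No Confusion}, \ax{No Coconfusion}, \ax{Ext}, and \ax{Tab}. It also shows that, for $C\subseteq K_F$,
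\[
\Phi_F(C)=\{\supp(a,g)\mid a\in A,\ g:B[a]\to C\}.
\]

The well-founded trees form a set, by $\Pi_1$-separation, and this set is a pre-fixpoint. A well-founded tree belongs to every pre-fixpoint $C$: otherwise some path would have its subtree outside $C$ and all the immediate subtrees of that subtree in $C$. This gives \ax{No Junk}.

The greatest fixpoint includes $K_F$, and it consists of trees and fresh terms of $F$. Suppose that it contained a fresh term $(F,a,f)$. Then $f$ would be a created code or the empty code. No such code has a fresh term as a value, so all values of $f$ would lie in $K_F$, and $\cons\,\pr{a,f}$ would be a tree. Hence the greatest fixpoint is $K_F$, which is \ax{No Cojunk}.

Bisimilar trees are equal, by induction on the length of paths, so \ax{Bisimilarity} holds. Finally, a labelling that satisfies the premise of \ax{Realisation} includes a tree, obtained by recursion on the length of paths. When $\nu F$ is one of the sorts, this tree belongs to $K_F$ and satisfies the conclusion.
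\end{proof}

\end{document}
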